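# Inference-Based Privacy in Coupled Worlds: A Short Proof with a Sharp Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—The central theorem of Bassily, Groce, Katz, and Smith on coupled-worlds privacy says that indistinguishable outputs lead, with high probability, to indistinguishable posterior beliefs. We give a short, self-contained proof, consisting of a two-line computation and one use of Markov's inequality. It turns parameters $(\epsilon,\delta)$ into $(2\epsilon,\sqrt{(1+e^\epsilon)\delta|\Gamma|})$, where $|\Gamma|$ is the number of privacy requirements, with no side condition. For $\epsilon\le\ln 3$ this implies, and improves, the published bound $(3\epsilon,2\sqrt{\delta|\Gamma|})$. We also show that the constant $1+e^\epsilon$ is optimal. In particular, the published bound is false for every $\epsilon>\ln 3$.**

***Index Terms*—data privacy, Bayesian inference**

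## I. Introduction

Suppose a hospital publishes a statistic whose distribution could have been reproduced, almost exactly, without Alice's record. Alice would like to conclude that a reader will believe about the same things of her as if her record had been withheld. This needs an argument. Her guarantee allows a small additive error, whereas the reader conditions on a single output, whose probability may be far smaller than that error.

Bassily, Groce, Katz, and Smith [2] address this question in their framework of *coupled-worlds (CW) privacy*. The theorem that gives the framework its meaning is [2, Theorem 2], which asserts the following (definitions are in Section II-A).

> $(*)$ If $2\sqrt{\delta|\Gamma|}\le\epsilon e^\epsilon$, then $(\epsilon,\delta,\Delta,\Gamma)$-CW privacy implies $(3\epsilon,2\sqrt{\delta|\Gamma|},\Delta,\Gamma)$-inference-based CW privacy.

They derive $(*)$ from a conditioning lemma, stated without proof, that comes from Kasiviswanathan and Smith [5]. The proof in [5] first converts indistinguishability to a pointwise form, in order to discard outputs whose probabilities in the two worlds are far apart. It then treats two more sets of bad outputs separately. Our observation is that the ratio of the two probabilities can be eliminated algebraically, so the conversion and the case analysis are both unnecessary.

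### A. Our Contributions

**A direct proof.** We assign to each output $w$ an explicit number $d(w)$, with mean at most $(1+e^\epsilon)\delta$, such that the two posteriors at $w$ are $(2\epsilon,d(w))$-indistinguishable. Markov's inequality does the rest (Theorem 1). The whole argument is in Section II-B and uses no result from [2] or [5]. It gives $(*)$ for all $\epsilon\le\ln 3$, with $2\epsilon$ in place of $3\epsilon$ and without the condition on $\delta$.

**The correct constant.** The restriction to $\epsilon\le\ln 3$ is unavoidable. For each larger $\epsilon$ we give a counterexample to $(*)$ that defeats every simulator (Theorem 2). Thus we prove $(*)$ for exactly those $\epsilon$ for which it is true, and a corrected statement with the optimal constant for all others. The counterexample plays no role in the proof of Theorem 1.

## II. From Outputs to Inferences

### A. Background

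Random variables $U$ and $V$ are *$(\epsilon,\delta)$-indistinguishable*, written $U\approx_{\epsilon,\delta}V$, if each of $\Pr[U\in S]$ and $\Pr[V\in S]$ is at most $e^\epsilon$ times the other plus $\delta$, for every event $S$. We write $[x]_+=\max\{x,0\}$.

The setting is that of [2]. A class $\Delta$ lists the allowed joint distributions of a dataset $X$ and auxiliary information $Z$. A finite set $\Gamma$ lists pairs of functions $(\mathsf{alt},\mathsf{priv})$, where $\mathsf{priv}(X)$ is to be protected and $\mathsf{alt}(X)$ is the scrubbed data given to a simulator. Mechanisms and simulators may use fresh randomness.

**Definition 1** ([2, Definition 5]). *A mechanism $F$ is $(\epsilon,\delta,\Delta,\Gamma)$-CW private if some simulator $\mathsf{Sim}$ achieves*

$$F(X)\big|_{\mathsf{priv}(X)=a,\,Z=z}\ \approx_{\epsilon,\delta}\ \mathsf{Sim}(\mathsf{alt}(X))\big|_{\mathsf{priv}(X)=a,\,Z=z}$$

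*for every distribution in $\Delta$, every pair in $\Gamma$, and every $(a,z)$ in the support of $(\mathsf{priv}(X),Z)$.*

**Definition 2** ([2, Definition 4]). *A mechanism $F$ is $(\epsilon,\delta,\Delta,\Gamma)$-inference-based CW private if some simulator $\mathsf{Sim}$ has the following property. Under every distribution in $\Delta$, a sample $(t,z)$ of $(F(X),Z)$ satisfies, with probability at least $1-\delta$,*

$$\mathsf{priv}(X)\big|_{F(X)=t,\,Z=z}\ \approx_{\epsilon,\delta}\ \mathsf{priv}(X)\big|_{\mathsf{Sim}(\mathsf{alt}(X))=t,\,Z=z}$$

*for all pairs in $\Gamma$ simultaneously.*

We call these two conditional distributions the *real* and *ideal posteriors*. A sample at which the ideal posterior is undefined counts as a failure. We use discrete notation, and Remark 1 covers general distributions.

### B. The General Theorem

**Theorem 1.** *Let $\epsilon,\delta\ge0$ and $\eta=\sqrt{(1+e^\epsilon)\delta|\Gamma|}$. Every $(\epsilon,\delta,\Delta,\Gamma)$-CW private mechanism is $(2\epsilon,\eta,\Delta,\Gamma)$-inference-based CW private, with the same simulator.*

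If $\epsilon\le\ln3$, then $\eta\le2\sqrt{\delta|\Gamma|}$, and $(*)$ follows. The theorem comes from the following estimate.

**Lemma 1.** *If $(A,B)\approx_{\epsilon,\delta}(A',B')$, there is a function $d\ge0$ on the support of $B$ with $\mathbb E[d(B)]\le(1+e^\epsilon)\delta$ such that, whenever $d(w)<1$, both sides below are defined and*

$$A|_{B=w}\ \approx_{2\epsilon,\,d(w)}\ A'|_{B'=w}.$$

*Proof.* Put $k=e^\epsilon$. Let $p(a,w)$ and $q(a,w)$ be the mass functions of $(A,B)$ and $(A',B')$, and let $p(w)$ and $q(w)$ be those of $B$ and $B'$. For $p(w)>0$, define

$$u(w)=\sum_a\frac{[p(a,w)-k\,q(a,w)]_+}{p(w)},\qquad v(w)=\sum_a\frac{[q(a,w)-k\,p(a,w)]_+}{p(w)}.$$

The hypothesis, applied to the sets of pairs $\{p>kq\}$ and $\{q>kp\}$, gives $\mathbb E[u(B)]\le\delta$ and $\mathbb E[v(B)]\le\delta$. So $d=u+kv$ has mean at most $(1+k)\delta$.

Fix $w$ with $d(w)<1$. Then $q(w)>0$, since otherwise $u(w)=1$. Let $\mu$ and $\nu$ be the distributions of $A|_{B=w}$ and $A'|_{B'=w}$, and let $r=q(w)/p(w)$. By the definitions of $u=u(w)$ and $v=v(w)$, every event $S$ satisfies

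$$\mu(S)\le kr\,\nu(S)+u,\qquad r\,\nu(S)\le k\,\mu(S)+v. \tag{1}$$

When $S$ is the whole space, these read $1\le kr+u$ and $r\le k+v$. Combining them with (1) and $\nu(S)\le 1$ eliminates $r$:

$$\begin{aligned}
\mu(S)&\le k(k+v)\,\nu(S)+u&&\le k^2\nu(S)+d(w),\\
\nu(S)&\le (kr+u)\,\nu(S)&&\le k^2\mu(S)+d(w).
\end{aligned}\tag{2}$$

This is the claim. □

*Proof of Theorem 1.* We may assume $\eta<1$. Fix a distribution in $\Delta$ and let $B=(F(X),Z)$. For each $\gamma=(\mathsf{alt},\mathsf{priv})\in\Gamma$, averaging Definition 1 over $(a,z)$ gives

$$\big(\mathsf{priv}(X),\,B\big)\ \approx_{\epsilon,\delta}\ \big(\mathsf{priv}(X),\,(\mathsf{Sim}(\mathsf{alt}(X)),Z)\big).$$

Let $d_\gamma$ be the function supplied by Lemma 1. The nonnegative variable $\sum_\gamma d_\gamma(B)$ has mean at most $\eta^2$. By Markov's inequality it is at most $\eta$ with probability at least $1-\eta$. (If $\eta=0$, it vanishes almost surely.) On that event every $d_\gamma(B)$ is at most $\eta$, so the real and ideal posteriors are $(2\epsilon,\eta)$-indistinguishable for every $\gamma$. □

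**Remark 1** (General distributions). The same proof applies to variables in standard Borel spaces, including real-valued data. Let $\lambda$ be the average of the two joint laws, and write $\lambda(da,dw)=\lambda_w(da)\,\bar\lambda(dw)$. Take $p(a,w)$ and $q(a,w)$ to be densities with respect to $\lambda$. Read sums over $a$ and $w$ as integrals against $\lambda_w$ and $\bar\lambda$, and read the support of $B$ as $\{w:p(w)>0\}$. The two posteriors then have $\lambda_w$-densities $p(a,w)/p(w)$ and $q(a,w)/q(w)$, and every step is unchanged.

### C. Further Consequences

**Distributional differential privacy.** For datasets of size at most $n$, this is the case $\mathsf{priv}_i(X)=X_i$ and $\mathsf{alt}_i(X)=X_{-i}$, where $X_{-i}$ omits record $i$. Theorem 1 gives the inference-based parameters $(2\epsilon,\sqrt{(1+e^\epsilon)\delta n})$, which imply [2, Theorem 1] for $\epsilon\le\ln3$.

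**A one-sided bound.** One of the two inequalities promised by $(*)$ is true for every $\epsilon$. In the proof of Lemma 1, whenever $q(w)>0$ we have

$$\mu(S)\le k^2\nu(S)+u+v.$$

This is trivial if $k\nu(S)\ge1$, and otherwise follows from the first inequality in (2). Now repeat the proof of Theorem 1 with $u+v$ in place of $d$, and put $\eta_0=\sqrt{2\delta|\Gamma|}$. With probability at least $1-\eta_0$, we get $\mu(S)\le e^{2\epsilon}\nu(S)+\eta_0$ for all events $S$ and all pairs in $\Gamma$.

### D. Relation to Other Proofs

The conditioning lemma was announced by Ganta, Kasiviswanathan, and Smith [4]. The only earlier proof we know is that of [5, Lemma 3.4]. We keep the outline of [2], [5], which is to pass to joint distributions, condition, and then combine the pairs in $\Gamma$. The simplification is in the conditioning step, where the work lies.

In our notation, [5] uses a separate lemma on pointwise indistinguishability to discard the outputs with $r\notin[e^{-2\epsilon},e^{2\epsilon}]$. For each direction of the conclusion, it then chooses a witnessing event at every remaining bad output and assembles these into a test on the joint distributions. The initial truncation is the source of both the $3\epsilon$ and the side condition in $(*)$. In Lemma 1 the necessary control of $r$ is just (1) applied to the whole space, and one error term serves both directions.

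The ingredients of Lemma 1 are familiar. The quantity $\sum[p-kq]_+$ is the hockey-stick divergence, a standard way to express $(\epsilon,\delta)$-indistinguishability (see [1]). For $\delta=0$, the lemma is the usual calculation with Bayes' rule, credited in [5] to Dwork and McSherry. For $\epsilon=0$, it is the folklore fact that conditioning at most doubles statistical distance on average. That fact is proved by the triangle inequality, as is its Hellinger analogue [3, Lemma A.5]. Computation (2) is a common extension of these two cases.

## III. Analysis of an Extremal Mechanism

We now show that $1+e^\epsilon$ cannot be replaced by a smaller constant, even if one allows a different simulator and an arbitrarily large multiplicative parameter.

**Theorem 2.** *Fix $\epsilon,\epsilon'\ge0$, an integer $m\ge1$, and $0<c<1+e^\epsilon$. For every sufficiently small $\delta>0$ there are $\Delta$ and $\Gamma$, with $|\Gamma|=m$, and an $(\epsilon,\delta,\Delta,\Gamma)$-CW private mechanism that is not $(\epsilon',\sqrt{c\delta m},\Delta,\Gamma)$-inference-based CW private.*

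For $\epsilon>\ln3$ we may take $c=4$ and $\epsilon'=3\epsilon$. The side condition in $(*)$ holds for small $\delta$, so $(*)$ is false for such $\epsilon$.

*Proof.* Put $k=e^\epsilon$ and $\eta=\sqrt{c\delta m}$, and set

$$s=\sqrt{\frac{\delta}{(k+1)m}},\qquad \rho=1-(k+2)s,\qquad \theta=\frac{\rho\delta}{s+\rho\delta},\qquad \beta=1-\big(1-(k+1)s\big)^m.$$

As $\delta\to0$, we have $\rho\to1$, and both $\theta$ and $\beta$ are asymptotic to $\sqrt{(k+1)\delta m}$. Hence, for small $\delta$,

$$\rho(1-\delta)\ge\theta>\eta\qquad\text{and}\qquad\beta>\eta.$$

Choose an integer $N\ge1$ with $e^{\epsilon'}/N+\eta<\theta$.

*The mechanism.* A record is a triple $(A,T,L)$, consisting of a secret, a released value, and a scrubbed value. The secret lies in $\{\mathsf a,\mathsf b\}\cup[N]$. Given $A$, the values $T$ and $L$ are independent, with the following distributions.

| $A$ | Probability | $T$ given $A$ | $L$ given $A$ |
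|---|---|---|---|
| $\mathsf a$ | $(k+1)s$ | $\star$ with probability $\frac{k}{k+1}$, else $\bot$ | $\star$ with probability $\frac1{k+1}$, else $\bot$ |
| $\mathsf b$ | $s$ | uniform on $[N]$ | $\diamond$ |
| each $j\in[N]$ | $\rho/N$ | $j$ with probability $\delta$, else $\bot$ | $\star$ with probability $\delta$, else $\bot$ |

The class $\Delta$ has one member, in which $X$ consists of $m$ independent records $(A_i,T_i,L_i)$ and $Z$ is constant. Let

$$F(X)=(T_1,\dots,T_m),\qquad \mathsf{priv}_i(X)=A_i,\qquad \mathsf{alt}_i(X)=(i,L_i,X_{-i}),$$

and let $\Gamma$ consist of these $m$ pairs.

*CW privacy holds.* On input $\mathsf{alt}_i(X)$, the simulator outputs $T_\ell$ in each coordinate $\ell\ne i$. In coordinate $i$ it outputs $L_i$, replacing $\diamond$ by a uniform element of $[N]$. The other coordinates are independent of record $i$ and agree in the two worlds, so only coordinate $i$ matters. Given $A_i=\mathsf a$, its two distributions have likelihood ratios $k^{\pm1}$. Given $A_i=\mathsf b$, they coincide. Given $A_i=j$, they have statistical distance $\delta$. This verifies Definition 1.

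*Ideal posteriors.* Given $L=\star$, $\diamond$, or $\bot$, the probability that $A\neq\mathsf a$ is respectively $\theta$, $1$, or at least $\rho(1-\delta)$. In all three cases the values in $[N]$ are equally likely. Now take any simulator. Its coins and $X_{-i}$ are independent of $(A_i,L_i)$, so every ideal posterior $\nu$ of $A_i$ is a mixture of these three conditional distributions. Therefore

$$\nu(A_i\ne\mathsf a)\ge\theta,\qquad \nu(A_i=j)\le 1/N\quad\text{for all } j\in[N]. \tag{3}$$

*Real posteriors.* Let $t$ be an output of $F$ with $t_i\ne\bot$ for some $i$. Let $\mu$ and $\nu$ be the real and ideal posteriors of $A_i$ at $t$. (If $\nu$ is undefined, $t$ is already a failure.) By independence, $\mu$ depends only on $t_i$. There are two cases.

- If $t_i=\star$, then $\mu(A_i\ne\mathsf a)=0$, whereas $\nu(A_i\neq\mathsf a)>\eta$ by (3).
- If $t_i=j\in[N]$, then Bayes' rule gives $\mu(A_i=j)=\theta$. By (3) and the choice of $N$, this exceeds $e^{\epsilon'}\nu(A_i=j)+\eta$.

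In neither case are the posteriors $(\epsilon',\eta)$-indistinguishable. The events $T_i\ne\bot$ are independent, and each has probability $(k+1)s+\rho\delta$. So every simulator fails with probability at least $\beta>\eta$. □

**Relation to the lemma of Kasiviswanathan and Smith.** For posteriors compared with parameters $(3\epsilon,\hat\delta)$, both [2, Lemma 1] and [5, Lemma 3.4] state a failure probability of $2\delta/\hat\delta+O_\epsilon(\delta)$. Taking $\hat\delta=\sqrt{2\delta}$ would contradict Theorem 2 with $m=1$ and $2<c<1+e^\epsilon$. So the leading constant $2$ is too small for every $\epsilon>0$.

The discrepancy arises where the proof in [5] treats its second direction by analogy with the first. The symmetric argument bounds the bad outputs under the law of $B'$, but the bound is then used under the law of $B$. In our example the output $\star$ is about $e^\epsilon$ times as likely under $B$ as under $B'$. Lemma 1 and Markov's inequality give the corrected failure probability $(1+e^\epsilon)\delta/\hat\delta$ for $0<\hat\delta<1$. The main theorem of [5] concerns statistical distance and needs only the first direction, so it is not affected by this issue.
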